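\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PLS}{\textup{\textsf{PLS}}}
\newcommand{\PPAD}{\textup{\textsf{PPAD}}}
\newcommand{\CLS}{\textup{\textsf{CLS}}}
\DeclareMathOperator{\In}{In}

\begin{document}
\title{On the Limits of Existence and \PPAD{} Membership of\\
Quasi-strict Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Nash equilibrium is quasi-strict if it leaves no pure best response
unused. Hansen and Nie recently placed the problem of computing one in a
bimatrix game in \PPAD. We show that, unless $\PLS\subseteq\PPAD$, this
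bound fails beyond two players even where existence is guaranteed.
Every network coordination game has a rational quasi-strict equilibrium,
and we prove that computing one is \PLS-complete, already with two actions
per player on a bipartite graph with one additional edge. On bipartite
graphs the problem lies in $\CLS=\PPAD\cap\PLS$, which also contains the
computation of Nash, perfect and proper equilibria of network coordination
games on arbitrary graphs.

We also consider symmetric games, where Brandt and Fischer proved existence
for two actions. For every fixed $n\ge3$ we give a symmetric $n$-player game
with four actions and no quasi-strict equilibrium. When the number of
actions is part of the input, we prove that deciding existence in symmetric
$n$-player games is $\exists\RR$-complete.
\end{abstract}

\section{Introduction}

In a Nash equilibrium every action that is played is a best response.
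Harsanyi's \emph{quasi-strict} equilibria~\cite{Har73} also satisfy the
converse. Norde~\cite{Nor99} showed that all bimatrix games have them.
Hansen and Nie~\cite{HN26} recently proved that computing one in a bimatrix
game is \PPAD-complete, and that for three or more players it is
$\exists\RR$-complete to decide whether one exists. As they point out,
quasi-strict, perfect and proper equilibria are thus equally hard to find
with two players, while with more players they are set apart by the possible
failure of existence.

We ask whether failure of existence is the only obstacle to extending their
\PPAD{} bound. Potential games~\cite{MS96} are a natural test, because an
elementary argument shows that they always have quasi-strict equilibria.
A basic succinct class is that of \emph{network coordination games}, in
which the vertices of a graph play a common-payoff bimatrix game along each
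edge. Finding a \emph{pure} Nash equilibrium of such a game is
\PLS-complete~\cite{CD11}. Once mixing is allowed, finding a Nash, perfect
or proper equilibrium is \CLS-complete~\cite{ABF25,APY26}, where
$\CLS=\PPAD\cap\PLS$~\cite{FGHS23}. Quasi-strictness places no restriction
on mixing, and indeed every fully mixed equilibrium is quasi-strict. Our
main result is that it nevertheless costs as much as purity.

\begin{theorem}\label{thm:main}
Computing a quasi-strict Nash equilibrium of a network coordination game,
with payoffs encoded in binary, is \PLS-complete. It remains so when each
player has two actions and the graph becomes bipartite after the deletion of
one edge.
\end{theorem}

The problem is therefore outside \PPAD{} unless $\PLS\subseteq\PPAD$, an
inclusion that is false in the black-box model~\cite{GHJ22}. Under the same
assumption the extra edge is necessary. A game on a bipartite graph is in
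effect a two-player game on products of simplices, and we check in
Proposition~\ref{prop:bip} that the bound of Hansen and Nie carries over to
it. Thus one edge takes the problem from \CLS{} to \PLS-completeness. We
also obtain \PLS-completeness for explicitly given congestion games, and for
three-player common-payoff Bayesian games in which the third player has one
type and two actions (Corollary~\ref{cor:other}).

The proof has two parts. We first encode a local search problem as a game on
a bipartite graph, using two copies of a circuit and a \emph{clock} player
who chooses between them. We arrange that in every mixed equilibrium that
fails to encode a solution, the clock uses one of two probabilities known in
advance. We then add a player who acts as a lightweight copy of the clock,
and join the two by an edge. At either of the two bad probabilities, the new
player is forced to be indifferent and also to use a single action. This is
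exactly what quasi-strictness forbids.

Our second result concerns symmetry, another natural candidate for restoring
existence. Brandt and Fischer~\cite{BF08} proved that a symmetric game with
two actions and any number of players has a quasi-strict equilibrium,
possibly an asymmetric one. We show that this does not extend to all
symmetric games, and that the hardness theorem of Hansen and Nie holds for
this class as well.

\begin{theorem}\label{thm:sym}
Fix $n\ge3$. There is a symmetric $n$-player game with four actions that has
no quasi-strict Nash equilibrium, symmetric or otherwise. For symmetric
$n$-player games in strategic form with rational payoffs and arbitrarily
many actions, deciding whether such an equilibrium exists is
$\exists\RR$-complete.
\end{theorem}

In the reduction each player chooses a role in a given game. If two players
choose the same role, everybody plays the four-action counterexample
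instead.

\subsection{Related work}

Pure equilibria of congestion games are \PLS-complete~\cite{FPT04}.
Babichenko and Rubinstein~\cite{BR21} proved \CLS-completeness for
approximate mixed equilibria of congestion games, and Anagnostides, Panageas
and Yan~\cite{APY26} proved it for exact mixed equilibria of network
coordination games. The closest work on refinements is by Anagnostides et
al.~\cite{ABF25}. They show that pure perfect and proper equilibria of
concise potential games are \PLS-complete, and that the mixed versions lie
in \CLS{} for polymatrix potential games. In both cases refining leaves the
complexity unchanged, in contrast with Theorem~\ref{thm:main}. The
complexity of avoiding strict saddle points is studied in~\cite{KPP26}.
Quasi-strictness is a first-order condition, namely strict complementarity,
and it does permit such saddle points.

Our proofs borrow several ideas. Two circuits that take turns writing to
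each other's input appear in the \PLS-hardness proofs of
Krentel~\cite{Kre90}, Sch\"affer and Yannakakis~\cite{SY91}, and Els\"asser
and Tscheuschner~\cite{ET11}. Those proofs concern pure profiles, whereas we
need a bipartite graph and control of all mixed equilibria. Evaluating an
objective at a slightly shifted point, so that several players face the same
derivative, is also used in~\cite{APY26}. Letting players choose roles is a
standard way to symmetrize a game. The proof of Proposition~\ref{prop:bip}
adapts the rounding of near-central points in linear
programming~\cite{MY93}. Like the extraction step of~\cite{HN26}, it treats
the two sides differently.

\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$. Games are finite, and numbers in inputs are
rational and encoded in binary.

\begin{definition}[Quasi-strict Nash equilibrium]
A mixed strategy profile is a quasi-strict Nash equilibrium if the support
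of each player's strategy equals that player's set of pure best responses.
\end{definition}

\begin{definition}[Classes of games]
A \emph{potential game} has a function $\Phi$ on pure profiles such that
every unilateral deviation changes $\Phi$ and the deviator's payoff by the
same amount. A \emph{polymatrix game} has a player at each vertex of a graph
and a bimatrix game on each edge. A player uses the same action on all
incident edges and receives the sum of the payoffs. It is a \emph{network
coordination game} if the two endpoints of each edge receive equal payoffs
from it, in which case the sum over all edges is a potential.

In a \emph{congestion game} the actions are explicitly listed sets of
resources. A player pays the sum of the latencies of the chosen resources,
each a function of the number of its users. A \emph{common-payoff Bayesian
game} is given by tables for the prior and the payoff. We identify it with
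its agent form, which has one player for each type of each original player.
\end{definition}

Let $\Psi$ be a multilinear polynomial of degree two on $[0,1]^d$ in which
every variable occurs in a quadratic monomial. It defines a two-action
network coordination game with potential $\Psi$, where $x_i$ is the
probability that player $i$ chooses action~1. There is an edge for each
quadratic monomial, and each linear term is added to the payoff of one
incident edge. We name players by their variables. The Nash equilibria are
the points satisfying, for all $i$,
\begin{equation}\label{eq:N}
\partial_i\Psi>0\ \Rightarrow\ x_i=1,\qquad
\partial_i\Psi<0\ \Rightarrow\ x_i=0.\tag{N}
\end{equation}
The quasi-strict ones are those that also satisfy, for all $i$,
\begin{equation}\label{eq:Q}
\partial_i\Psi=0\ \Rightarrow\ 0<x_i<1.\tag{Q}
\end{equation}

\begin{lemma}\label{lem:kill}
At a quasi-strict equilibrium, no player satisfies
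$\partial_i\Psi=-\gamma x_i$ with $\gamma>0$.
\end{lemma}
\begin{proof}
If $x_i>0$ this would violate \eqref{eq:N}, and if $x_i=0$ it would violate
\eqref{eq:Q}.
\end{proof}

\begin{example}\label{ex:triangle}
The coordination game $(c-\frac12)(g-\frac12)$ has the quasi-strict
equilibrium $c=g=\frac12$. Add a third player $z$, put $t=c+z/4$, and let
\[
\Psi=(t-\tfrac12)(g-\tfrac12)+\tfrac z4(c-\tfrac12).
\]
If $t=\frac12$ in an equilibrium, then $0<c<1$, so
$\partial_c\Psi=g-\frac12+\frac z4=0$ and
$\partial_z\Psi=\frac14(g+c-1)=-z/8$. By Lemma~\ref{lem:kill}, a
quasi-strict equilibrium has $t\ne\frac12$. Then $g$ is pure, and $c=z=g$.
The third player has removed the mixed equilibrium.
\end{example}

The class \PLS~\cite{JPY88} has the following complete problem,
\textsc{LocalOpt}. Given Boolean circuits $S\colon\{0,1\}^n\to\{0,1\}^n$ and
$V\colon\{0,1\}^n\to[2^m-1]$, find $\alpha$ with
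$V(S(\alpha))\le V(\alpha)$. We also use the following two results.

\begin{theorem}[{\cite[Proposition 2.2]{EY10}}]\label{thm:ey}
Suppose each instance $I$ specifies a nonempty polytope by rational
inequalities, together with a polynomial-time computable self-map $G$ with
Lipschitz constant $2^{\mathrm{poly}(|I|)}$. Given $I$ and a rational
$\eps>0$, finding a rational point $x$ with $\|G(x)-x\|_\infty\le\eps$ is in
\PPAD.
\end{theorem}

\begin{theorem}[{\cite[Theorem 2]{HN26}}]\label{thm:hn}
Fix $n\ge3$. The set of $n$-player strategic form games with rational
payoffs that have a quasi-strict Nash equilibrium is $\exists\RR$-complete.
\end{theorem}

\section{Existence of quasi-strict Nash equilibria in potential games}

A pure Nash equilibrium need not be quasi-strict, so membership in \PLS{}
needs a short argument. A \emph{box} is a product $R=\prod_iR_i$ of nonempty
sets of actions. Let $\mu(R)$ be the average of the potential $\Phi$
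over~$R$.

\begin{proposition}\label{prop:pls}
Every potential game has a quasi-strict Nash equilibrium in which each
strategy is uniform on its support. Computing one is in \PLS{} for network
coordination games, congestion games and common-payoff Bayesian games.
\end{proposition}

\begin{proof}
We give a procedure that takes a pure profile $a$ and returns either such an
equilibrium or a pure profile of larger potential. Put $\phi=\Phi(a)$. Call
a box \emph{promising} if its average exceeds $\phi$, or if its average
equals $\phi$ and $\Phi$ is not constant on it.

Start with $R=\{a\}$ and maintain that $\Phi=\phi$ throughout $R$. Consider
the boxes $\{b\}\times R_{-i}$ for all players $i$ and actions
$b\notin R_i$. If $\Phi=\phi$ throughout one of them, add $b$ to $R_i$ and
repeat. If all of them have average below $\phi$, then the uniform
distributions on the sets $R_i$ form a quasi-strict equilibrium, since
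deviating to $b$ gains $\mu(\{b\}\times R_{-i})-\phi$.

Otherwise one of them is promising. Split a promising box according to the
action of one player. Either some part has average above $\phi$, or all
parts have average $\phi$ and $\Phi$ is not constant on one of them. So some
part is promising. Doing this for each player in turn gives a single profile
of potential above $\phi$.

Starting from a maximizer of $\Phi$ proves existence. The procedure runs in
polynomial time if the averages of $\Phi$ and $\Phi^2$ over a box can be
computed in polynomial time, and it then serves as the successor function of
a local search problem. In network coordination and Bayesian games, $\Phi$
is a sum of polynomially many tables of polynomial size, and so is $\Phi^2$.
In a congestion game, Rosenthal's potential~\cite{Ros73} is a sum of
functions of the loads of single resources. The joint distribution of any
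two loads is computable by dynamic programming over the players.
\end{proof}

For a potential game in strategic form, this argument gives a polynomial
time algorithm. A lower bound must therefore use a succinct representation.

\section{Complexity of quasi-strict Nash equilibria in potential games}

Fix an instance $(S,V)$ of \textsc{LocalOpt}. We first turn it into a
monotone circuit with $2n$ input gates $\ell_{i,j}$, where $i\in[n]$ and
$j\in\{0,1\}$. Every other gate $g$ has a set $\In(g)$ of one or two
predecessors and an integer threshold $1\le\tau_g\le|\In(g)|$. It is true
when at least $\tau_g$ of its predecessors are true. An \emph{assignment}
makes at most one of $\ell_{i,0},\ell_{i,1}$ true for each $i$. It is
\emph{complete} if exactly one is true for each $i$, and we then identify it
with the string $\alpha$ for which all $\ell_{i,\alpha_i}$ are true.

\begin{lemma}\label{lem:circuit}
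In polynomial time one can construct such a circuit, with distinct output
gates $u_1,\dots,u_n$ and $v_0,\dots,v_{m-1}$, that has the following
properties.
\begin{enumerate}
\item[(i)] On a complete assignment $\alpha$ we have $u=S(\alpha)$ and
$\sum_k2^kv_k=V(\alpha)$. On any other assignment all $v_k$ are false.
\item[(ii)] On a complete assignment, every non-input gate $g$ has at most
$\tau_g$ true predecessors.
\item[(iii)] Output gates are not input gates and have no outgoing wires.
Each $v_k$ is a conjunction.
\item[(iv)] The gates are colored black and white so that each wire joins
different colors. The input gates and the $v_k$ are black, and the $u_i$ are
white.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $S$ and $V$ with NAND gates. Represent each signal $f$ by two gates
$f_0,f_1$, where $f_j$ asserts $f=j$. For $f=\mathrm{NAND}(a,b)$ take
$f_0=a_1\wedge b_1$ and $f_1=a_0\vee(a_1\wedge b_0)$. Let $v_k$ be the
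conjunction of $\bigwedge_i(\ell_{i,0}\vee\ell_{i,1})$ with the gate
asserting that bit $k$ of $V$ is~1. On complete assignments the two
arguments of a disjunction are never both true, which gives (ii). Color all
these gates black and subdivide each wire by a white copy gate. Finally, let
$u_i$ be a new white copy of the gate asserting that bit $i$ of $S$ is~1.
\end{proof}

Let $N$ be the number of gates, including the input gates. Put
\[
M=2(N+1000n+4),\quad B=N+1+2^mM,\quad
\theta=\frac1{10B},\quad\delta=\frac\theta2,\quad\eta=\frac\theta{4N}.
\]
Fix a topological order, and give its $j$th gate $g$ the weight
$K_g=10^{N-j+2}B$.

The game has three global players: the clock $c$, its copy $z$, and a player
$r$ who detects which end of $[0,1]$ the clock is near. We abbreviate
\[
t=c+\delta z.
\]
The remaining players form two \emph{modules}, numbered 0 and~1. We set
$T=1-t$ in module~0 and $T=t$ in module~1, so that
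$-\delta\le T\le1+\delta$. When discussing one module, we mark the
quantities of the other with a bar. In particular $\bar T=1-T$. Each module
contains the following players:
\begin{itemize}
\item a register $b_1,\dots,b_n$, and one player for each gate;
\item players $w_i,y_i$ for $i\in[n]$, which relay the output $\bar u$ of
the other module when $T$ is small;
\item players $d_i^+,d_i^-$ for $i\in[n]$ and a player $e$, which test
whether the register agrees with that output;
\item a player $p$, which switches the white gates on and off.
\end{itemize}
Within a module define
\[
D_{\ell_{i,1}}=b_i-1,\qquad D_{\ell_{i,0}}=-b_i,\qquad
D_g=\sum_{h\in\In(g)}h-\tau_g\quad\text{for non-input gates }g,
\]
and
\[
s=T-\theta+2\theta e,\qquad \nu=\sum_k2^kv_k,\qquad
W=p+\sum_{g\text{ black}}g+M\nu .
\]
Note that $|s|\le2$ and $0\le W\le B$. The potential of module $\sigma$ is
\begin{align*}
\Phi_\sigma={}&\sum_gK_g\,g\,D_g+sW+\eta(p-\tfrac12)\sum_{g\text{ white}}g\\
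&+\sum_i\Bigl(1000\,w_i(\bar u_i-T-\tfrac12)
   +100(b_i+y_i)(w_i-\tfrac12)\Bigr)\\
&+20\sum_i\Bigl(d_i^+(y_i-b_i-\tfrac12)+d_i^-(b_i-y_i-\tfrac12)\Bigr)
   +e\Bigl(1-2\sum_i(d_i^++d_i^-)\Bigr).
\end{align*}
The first line evaluates the circuit when $s>0$, and the gates then hold the
register in place. When $T$ is close to~0, the third line makes $s$ negative
unless the register agrees with $\bar u$. This releases the register, and
the second line overwrites it. The potential of the whole game is
\begin{equation}\label{eq:psi}
\Psi=\Phi+\delta z\bigl(c-\theta-(1-2\theta)r\bigr),
\qquad\text{where}\quad
\Phi=\Phi_0+\Phi_1+\tfrac M2\,t+r(t-\tfrac12).
\end{equation}

The polynomial $\Psi$ is multilinear of degree two and is computable in
polynomial time. Let $X$ consist of $c$, $z$, and the players $b_i,y_i,e$
and white gates of both modules. Let $Y$ consist of $r$, and the players
$w_i,d_i^\pm,p$ and black gates of both modules. Every quadratic monomial of
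$\Psi$ has one factor in $X$ and one in $Y$, with the single exception of
$cz$. So the graph has the form required by Theorem~\ref{thm:main}.

We record the derivatives within a module, writing $\partial_x$ for
$\partial\Psi/\partial x$:
\begin{align*}
\partial_g&=K_gD_g+\sum_{h:\,g\in\In(h)}K_h\,h+\beta_g,\\
\partial_p&=s+\eta\sum_{g\text{ white}}g,\\
\partial_{w_i}&=1000(\bar u_i-T-\tfrac12)+100(b_i+y_i),\\
\partial_{y_i}&=100(w_i-\tfrac12)+20(d_i^+-d_i^-),\\
\partial_{b_i}&=f_i+K_{\ell_{i,1}}\ell_{i,1}-K_{\ell_{i,0}}\ell_{i,0},
  \qquad\text{where } f_i=100(w_i-\tfrac12)-20(d_i^+-d_i^-),\\
\partial_{d_i^\pm}&=20\bigl(\pm(y_i-b_i)-\tfrac12\bigr)-2e,\\
\partial_e&=1-2\sum_i(d_i^++d_i^-)+2\theta W.
\end{align*}
Here $\beta_{v_k}=(1+2^kM)s$ and
$\beta_{u_i}=\eta(p-\frac12)+1000\bar w_i$. For the other gates,
$\beta_g=s$ if $g$ is black and $\beta_g=\eta(p-\frac12)$ if $g$ is white.
We have $|f_i|\le70$ and $|\beta_g|\le2B\le K_g/50$.

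The next two lemmas hold at every Nash equilibrium of $\Psi$ and for either
module. We apply \eqref{eq:N} without further mention.

\begin{lemma}\label{lem:eval}
\leavevmode
\begin{enumerate}
\item[(a)] If $D_g\le-\frac14$, then $g=0$. In particular $\ell_{i,1}=0$
when $b_i\le\frac34$, and $\ell_{i,0}=0$ when $b_i\ge\frac14$.
\item[(b)] If $s<0$, then $\nu=0$.
\item[(c)] If $s>0$, then every non-input gate equals its Boolean value
under the assignment that makes $\ell_{i,j}$ true exactly when $b_i=j$.
\end{enumerate}
\end{lemma}

\begin{proof}
The weights of the gates after $g$ sum to less than $K_g/9$. So
$D_g\le-\frac14$ gives $\partial_g\le K_g(-\frac14+\frac19+\frac1{50})<0$,
which proves (a). Each $v_k$ is a conjunction without outgoing wires, so
$\partial_{v_k}\le\beta_{v_k}$. This proves (b).

Suppose $s>0$. Then $p=1$, and all $\beta_g$ are positive. Consequently
$D_g\ge0$ implies $g=1$. In particular, the true input gates equal~1. The
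false input gates are at most $\frac14$. Indeed, if $\ell_{i,1}>\frac14$,
then (a) gives $b_i>\frac34$ and $\ell_{i,0}=0$. Hence
$\partial_{b_i}\ge K_{\ell_{i,1}}/4-70>0$ and $b_i=1$. The argument for
$\ell_{i,0}$ is symmetric.

Now treat the non-input gates in topological order. If $g$ is true, then at
least $\tau_g$ of its predecessors equal~1, so $D_g\ge0$ and $g=1$. If $g$
is false, then at most $\tau_g-1$ predecessors are true and the others are
at most $\frac14$. So $D_g\le-\frac12$ and $g=0$.
\end{proof}

\begin{lemma}\label{lem:write}
If $T<\theta$, then $\bar s>0$, $\bar u\in\{0,1\}^n$ and $s\ne0$. If
moreover $T\le\delta$, then $s>0$ and $b=\bar u$.
\end{lemma}

\begin{proof}
We have $|T|<\frac1{10}$ and $\bar T>\frac9{10}$. Thus $\bar s>0$, and
$\bar u$ is Boolean by Lemma~\ref{lem:eval}(c). Also
$\partial_{\bar w_i}\le-400+200<0$, so $\bar w_i=0$.

If $\bar u_i=1$ then $\partial_{w_i}\ge400$, and if $\bar u_i=0$ then
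$\partial_{w_i}\le-200$. Hence $w_i=\bar u_i$. It follows that both
$\partial_{y_i}$ and $f_i$ have the sign of $\bar u_i-\frac12$, and so
$y_i=\bar u_i$.

If $b_i\in[\frac14,\frac34]$, then $\ell_{i,0}=\ell_{i,1}=0$ and
$\partial_{b_i}=f_i\ne0$, which is impossible. So there is
$\alpha\in\{0,1\}^n$ with $|b_i-\alpha_i|<\frac14$ for all $i$. Now
$\partial_{d_i^\pm}\ge3$ if $\pm(\bar u_i-\alpha_i)=1$, and
$\partial_{d_i^\pm}\le-5$ otherwise. Therefore $\sum_i(d_i^++d_i^-)$ is the
Hamming distance between $\alpha$ and $\bar u$. Since
$0\le2\theta W\le\frac15$, there are two cases.

If $\alpha=\bar u$, then $e=1$ and $s=T+\theta>0$. As
$\ell_{i,1-\alpha_i}=0$, the derivative $\partial_{b_i}$ has the sign of
$f_i$. Thus $b=\bar u$.

If $\alpha\ne\bar u$, then $e=0$ and $s=T-\theta<0$. It remains to exclude
this case when $T\le\delta$. Then
$\partial_p\le-\theta/2+\eta N<0$, so $p=0$. Together with $\bar w_i=0$,
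this makes all $\beta_g$ negative.

Every gate that is false under the complete assignment $\alpha$ equals~0.
For input gates this is Lemma~\ref{lem:eval}(a). For the others it follows
from the same statement by induction, since $D_g\le-1$. Hence
Lemma~\ref{lem:circuit}(ii) gives $D_g\le0$ for all non-input gates, and for
input gates this inequality always holds. Going through the gates in
\emph{reverse} topological order, we obtain $\partial_g\le\beta_g<0$ and
$g=0$ for each of them. But then $\partial_{b_i}=f_i$ for all $i$, so
$b=\bar u$. This contradicts $\alpha\ne\bar u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Membership is Proposition~\ref{prop:pls}. For hardness, consider a
quasi-strict equilibrium of \eqref{eq:psi}. The polynomial $\Phi$ depends on
$c$ and $z$ only through $t$. With $F=\partial\Phi/\partial t$ we have
\[
\partial_c=F+\delta z,\qquad
\partial_z=\delta\bigl(F+c-\theta-(1-2\theta)r\bigr),\qquad
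\partial_r=t-\tfrac12-(1-2\theta)\delta z .
\]

We first show, as in Example~\ref{ex:triangle}, that
$t\notin\{\theta,1-\theta\}$. If $t=\theta$ then $r=0$, and if $t=1-\theta$
then $r=1$. In both cases $\theta+(1-2\theta)r=t$. Moreover $c=t-\delta z$
lies strictly between 0 and~1, so $F=-\delta z$. Hence
\[
\partial_z=\delta(-\delta z+c-t)=-2\delta^2z,
\]
which contradicts Lemma~\ref{lem:kill}.

Thus $T\ne\theta$ in both modules. If $T>\theta$ then $s>0$, and if
$T<\theta$ then $s\ne0$ by Lemma~\ref{lem:write}. By Lemma~\ref{lem:eval},
the values $\nu^0$ and $\nu^1$ of $\nu$ in the two modules are integers.
From $\partial\Phi_\sigma/\partial T=W-1000\sum_iw_i$ we get
\[
\bigl|F-M(\nu^1-\nu^0+\tfrac12)\bigr|\le(N+1)+1000n+1=\tfrac M2-2 .
\]
So $\partial_c$ has the sign of $\nu^1-\nu^0+\frac12$. If $\nu^1\ge\nu^0$,
then $c=1$ and module~0 has $T=-\delta z$. Otherwise $c=0$ and module~1 has
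$T=\delta z$. In either case some module satisfies $T\le\delta$ and
$\nu\le\bar\nu$.

For this module, Lemmas~\ref{lem:write} and~\ref{lem:eval}(c) give
$\nu=V(\bar u)\ge1$. Hence $\bar\nu>0$. Since $\bar s>0$,
Lemmas~\ref{lem:eval}(c) and~\ref{lem:circuit}(i) show that $\bar b$ is
Boolean, that $\bar u=S(\bar b)$, and that $\bar\nu=V(\bar b)$. Therefore
\[
V(S(\bar b))=\nu\le\bar\nu=V(\bar b),
\]
so $\bar b$ solves the \textsc{LocalOpt} instance.
\end{proof}

The proof uses \eqref{eq:Q} only for the player $z$. It is therefore
\PLS-hard to find a Nash equilibrium in which just one designated player
uses all best responses. Since $\bar b$ is Boolean, it is also \PLS-hard to
find a point at $\ell_\infty$-distance less than $\frac12$ from a
quasi-strict equilibrium: round both registers and test them.

\begin{corollary}\label{cor:other}
Computing a quasi-strict Nash equilibrium is \PLS-complete for congestion
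games, even with two actions per player and linear latencies. It is also
\PLS-complete for three-player common-payoff Bayesian games, even if each
player has two actions and the third player has a single type.
\end{corollary}

\begin{proof}
Membership is Proposition~\ref{prop:pls}. For hardness we start from the
game \eqref{eq:psi}. Let $C$ exceed all its edge payoffs. For each edge $ij$
with payoff matrix $A$ and each pair of actions $(a,b)$, create a resource
with latency $k(C-A_{ab})$ at load $k$. Include it in action $a$ of player
$i$ and in action $b$ of player $j$. When these players choose $a$ and $b$,
player $i$ pays $\sum_{b'}(C-A_{ab'})+C-A_{ab}$ for the resources of this
edge. The sum over $b'$ depends only on $a$. One private resource for each
player makes the total of these sums equal for both actions. Each player's
cost is then a constant minus the original payoff.

For the Bayesian game, take the type sets $X\setminus\{z\}$, $Y$ and
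$\{z\}$. Nature draws an edge uniformly. Its endpoints are the types of two
different players, and the remaining player receives a fixed type. The
common payoff is the payoff of that edge. The agent form then has a positive
multiple of $\Psi$ as its potential.
\end{proof}

We finish this section by showing that the edge $cz$ is necessary, unless
$\PLS\subseteq\PPAD$. The following statement is the natural extension of
the results of~\cite{Nor99,HN26} from a single edge to a bipartite graph.

\begin{proposition}\label{prop:bip}
Every polymatrix game with rational payoffs on a bipartite graph has a
quasi-strict Nash equilibrium, and computing one is in \PPAD. For network
coordination games on bipartite graphs the problem is in \CLS.
\end{proposition}

\begin{proof}
Call the two sides $X$ and $Y$, and scale the payoffs to integers. Let $k$
be the total number of actions, $U_a$ the expected payoff of action $a$, and
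$R\ge1$ an integer bound on all $|U_a|$. Let $P$ be the polytope of pairs
$(x,\omega)$, where $x$ is a mixed profile of side $X$ and
$U_a(x)\le\omega_j\le R+1$ for every action $a$ of every $j\in Y$. Define
nonnegative affine functions on $P$ by $f_a=x_a$ for actions of side $X$,
and $f_a=\omega_j-U_a(x)$ for actions of $j\in Y$. Define a polytope $Q$ and
functions $g_a$ in the same way with the sides exchanged. A point of
$P\times Q$ gives a quasi-strict equilibrium if, for every $a$, exactly one
of $f_a$ and $g_a$ vanishes.

By Cramer's rule we can compute an integer $H$ of polynomial length such
that all nonzero values of these functions at vertices lie in $[1/H,H]$. Put
$C=2(k+1)H^2$. We use the following rounding fact, for $P$ and likewise
for~$Q$.
\begin{quote}
Let $0<\eps\le1/C$, and let $\pi\in P$ be such that each $f_a(\pi)$ is at
most $\eps$ or at least $C\eps$. Then there is $\pi'\in P$ with
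$f_a(\pi')=0$ exactly for those $a$ with $f_a(\pi)\le\eps$.
\end{quote}
To prove it, write $\pi$ as a convex combination of at most $k+1$ vertices.
Discard each vertex at which $f_a>0$ for some $a$ with $f_a(\pi)\le\eps$.
Such a vertex has weight at most $H\eps$. The discarded vertices thus have
total weight at most $\frac12$, and contribute at most $C\eps/2$ to any
$f_a(\pi)$. The average of the remaining vertices is a suitable $\pi'$. Some
suitable point can then be found by linear programming.

Let $L=4kC$ and $\zeta=L^{-k-2}$. At a mixed profile, put
$\omega_j=\zeta+\max_aU_a$, where $a$ ranges over the actions of player $j$,
and put $\rho_a=\omega_j-U_a\in[\zeta,2R+1]$ for these actions. Define a
self-map of the mixed profiles by
\[
G_a=\frac{\zeta/\rho_a}{Z_j},\qquad
Z_j=\sum_{a'\text{ of }j}\zeta/\rho_{a'}\in[1,k].
\]
It satisfies the hypotheses of Theorem~\ref{thm:ey}. So finding a profile
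$\xi$ with $\|G(\xi)-\xi\|_\infty\le\zeta/(2k(2R+1))$ is in \PPAD. This
profile and its numbers $\omega_j$ give a point of $P\times Q$ at which
\[
\frac\zeta{2k}\le f_ag_a=\xi_a\rho_a\le2\zeta\qquad\text{for all }a.
\]

One of the $k+1$ intervals $(L^{-h-1},L^{-h})$, $h\in[k+1]$, contains none
of the values $f_a$. Let $\eps\in[\zeta,1/C]$ be its left endpoint, and put
$\eps'=2\zeta/(L\eps)\le1/C$. If $f_a\le\eps$, then
$g_a\ge\zeta/(2k\eps)=C\eps'$. Otherwise $f_a\ge L\eps\ge C\eps$ and
$g_a\le\eps'$. Rounding in $P$ with $\eps$ and in $Q$ with $\eps'$ therefore
gives a quasi-strict equilibrium. The last assertion follows from
Proposition~\ref{prop:pls} and $\CLS=\PPAD\cap\PLS$.
\end{proof}

\section{Complexity of deciding existence in symmetric games}

A game is \emph{symmetric} if all players have the same actions, and each
player's payoff is the same function of that player's action and the
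multiset of the others' actions. Fix $n\ge3$.

\begin{lemma}\label{lem:sets}
There are no sets $S_1,S_2,S_3\subseteq[n]$ such that, for every $i\in[n]$,
\begin{align*}
i\in S_1&\iff\text{some }l\ne i\text{ lies outside }S_3,\\
i\in S_2&\iff\text{no }l\ne i\text{ lies in }S_1,\\
i\in S_3&\iff\text{no }l\ne i\text{ lies in }S_2.
\end{align*}
\end{lemma}
\begin{proof}
If $S_3=[n]$, then $S_1=\varnothing$, so $S_2=[n]$ and $S_3=\varnothing$. If
$S_3\ne[n]$, then $|S_1|\ge n-1\ge2$, so $S_2=\varnothing$ and $S_3=[n]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Let $\Gamma$ be the following symmetric game with actions $0,1,2,3$. A
player receives $-1$ if \emph{fined} and $0$ otherwise. Action~0 is never
fined. Action~1 is fined if all other players choose~3. Action~2 is fined if
some other player chooses~1, and action~3 is fined if some other player
chooses~2.

The best responses are the actions that are fined with probability zero.
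Given a quasi-strict equilibrium, let $S_j$ be the set of players who use
action $j$ with positive probability. These sets satisfy the conditions of
Lemma~\ref{lem:sets}. Hence $\Gamma$ has no quasi-strict equilibrium.

Membership in $\exists\RR$ follows from Theorem~\ref{thm:hn}, and we prove
hardness by reduction from the problem in that theorem. Let $G$ be an
$n$-player game with action sets $A_1,\dots,A_n$. By adding a constant we
may assume that its payoffs are positive. Call the elements of $[n]$
\emph{roles}, and let $\mathcal M$ be the set of multisets of $n$ roles in
which some role is repeated.

An action of the new game $\widehat G$ is a triple $(\rho,a,\lambda)$ of a
role $\rho$, an action $a\in A_\rho$, and a label
$\lambda\in\{0\}\cup(\mathcal M\times[3])$. If the chosen roles are
distinct, the player with role $\rho$ receives the payoff of player $\rho$
in $G$ at the chosen actions. Otherwise the roles form some
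$m\in\mathcal M$, and the payoffs are those of $\Gamma$, where a label
$(m,j)$ counts as action $j$ and every other label counts as action~0. The
game $\widehat G$ is symmetric, and it has polynomial size because $n$ is
fixed.

Suppose $x$ is a quasi-strict equilibrium of $G$. Let player $i$ take role
$i$, draw an action from $x_i$, and independently draw a uniform label. Then
$(i,a,\lambda)$ earns the positive payoff of $a$ against $x_{-i}$, while any
other role earns at most~0. This profile is a quasi-strict equilibrium
of~$\widehat G$.

Conversely, take a quasi-strict equilibrium of $\widehat G$, and suppose
that two players use the same role with positive probability. Renumber the
roles so that this role is $n$. Let $\rho_i$ be the largest role used by
player $i$. These roles form a multiset $m\in\mathcal M$. By comparing sums,
a choice of one used role for each player forms $m$ only if every player $i$
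has role~$\rho_i$.

For $j\in[3]$, let $S_j$ be the set of players $i$ who use some action with
role $\rho_i$ and label $(m,j)$. Let $q_{ij}$ be the probability that each
player $l\ne i$ has role $\rho_l$ and that their labels, read with respect
to $m$, would cause action $j$ of $\Gamma$ to be fined. For every
$a\in A_{\rho_i}$, the action $(\rho_i,a,(m,j))$ earns player $i$ exactly
$q_{ij}$ less than $(\rho_i,a,0)$. Replacing a label by~0 never lowers one's
payoff, so $(\rho_i,a,0)$ is a best response for some $a$. Quasi-strictness
now gives
\[
i\in S_j\iff q_{ij}=0 .
\]
The players randomize independently, and each player $l$ uses $\rho_l$ with
positive probability. So these equivalences are the three conditions of
Lemma~\ref{lem:sets}, a contradiction.

The $n$ players therefore use pairwise disjoint sets of roles, which means
that each uses one role and the roles are distinct. Within a player's own
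role, the payoffs are those of $G$ and do not depend on labels. The
distributions induced on $A_1,\dots,A_n$ thus form a quasi-strict
equilibrium of~$G$.
\end{proof}

\section*{AI methodology}
The proofs and the text of this paper were produced by an AI model. They
have not been checked with a proof assistant.

\end{document}
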